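\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}

\def\M{\mathcal{M}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathcal{E}}
\def\HH{\mathcal{H}}
\def\dd{\mathbf{d}}
\def\II{\mathrm{II}}
\def\tr{\operatorname{tr}}
\def\spec{\operatorname{spec}}
\def\Ric{\operatorname{Ric}}
\def\Scal{\operatorname{Scal}}

\begin{document}

\begin{center}
{\LARGE\bf Hodge Diffusion Maps and\\[4pt] Schr\"odinger Operators along Geodesics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hodge diffusion maps embed a data-set by means of the eigenvectors for the largest eigenvalues of a kernel approximation of the Hodge Laplacian. We determine the continuum limit of this construction, in every dimension and order and for every smooth positive sampling density. It is a family of one-dimensional Schr\"odinger operators, one on each geodesic, with an explicit potential built from the second fundamental form and the density. If non-closed geodesics are dense, the recentred top of the spectrum converges to the union of their spectra, and the map concentrates on the geodesics of least energy. As an application, we construct surfaces of every genus whose Hodge diffusion maps collapse onto the same circle, with the same two-term eigenvalue asymptotics.
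\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} Primary: 58J50, 68T10; Secondary: 35P20, 53C22, 58A14, 81Q20.

\section{Introduction}

Spectral methods for dimensionality reduction are usually explained through a continuum limit. When the data are sampled from a manifold, the eigenvectors used by Diffusion Maps \cite{CL06} approximate the first eigenfunctions of a Laplace operator \cite{GGHS20}. Those used by Vector Diffusion Maps \cite{SW12} approximate the first eigenfields of a connection Laplacian \cite{SW17}. The limit tells us which features of the manifold the embedding records.

Almeida Gomez and Duque Franco \cite{AD25} proposed an analogue for differential forms, the \textbf{Hodge Diffusion Maps (HDM)}. They approximate the exterior derivative with a Gaussian kernel of width $t$, prove that the approximation is consistent on each fixed form, and assemble from it a Hodge-Laplacian matrix $\mathbf H_{k,t}$. The embedding is made of the pointwise inner products of the eigenvectors for the $m$ \emph{largest} eigenvalues of this matrix. Since the Hodge Laplacian has no largest eigenvalue, consistency gives no information about these eigenvectors. This leads to our question: What do Hodge diffusion maps converge to?

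Other work on Hodge Laplacians of point clouds uses different operators and concerns fixed forms or low frequencies \cite{BG20,JL26,AD26}. In particular, L\^e \cite{Le26} recovers Betti numbers and harmonic forms from the eigenvalues near zero of a curvature-corrected kernel Laplacian. To our knowledge, the part of the spectrum that HDM uses has not been studied.

In flat space the top of the spectrum is governed by the multiplier $|\omega|^2e^{-t^2|\omega|^2}$, which is maximal on the whole sphere of frequencies $|\omega|=1/t$. All positions and directions are therefore tied at leading order. We show that the tie is broken two orders lower, by an operator
\[
-2\frac{\nabla^2}{ds^2}+V(\gamma(s),\dot\gamma(s))
\]
along each geodesic $\gamma$. Our contributions are the following.
\begin{itemize}
\item We compute $V$ and prove that these operators control the top of the spectrum, both for the kernel operator (Theorem~\ref{main}) and for the matrix $\mathbf H_{k,t}$ (Theorem~\ref{matrix}).
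\item We show that the weak limits of HDM are superpositions of least-energy states along geodesics (Theorem~\ref{hdm}).
\item We show that the limit does not determine the Betti numbers (Theorem~\ref{genus}). Moreover, a $C^1$-small change of the density can move almost all of the map into any prescribed ball (Proposition~\ref{unstable}).
\end{itemize}

The closest analytic result that we know is due to Deleporte and V\~u Ng\d{o}c \cite{DV21}. They study semiclassical operators in one degree of freedom whose symbol is minimal on a closed curve. Kinetic energies that are minimal on a hypersurface have been studied on $\R^n$ at weak coupling \cite{HS10}, and the pinning of finite-wavelength patterns by curvature has been examined perturbatively in \cite{FGKS19}. Potentials restricted to geodesics also occur, through their averages, in Weinstein's cluster asymptotics \cite{We77}. In our problem the extremal set is the whole unit tangent bundle, the flow on it is arbitrary, and the operator is matrix-valued. The tools that we combine are classical: Schur complements, semiclassical measures \cite{GMMP97,Zw12}, Shnol's argument \cite{CFKS87} and Gaussian beams \cite{Ra82}.

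Section~\ref{prelim} recalls the construction and fixes notation. Section~\ref{top} defines the potential and states the main theorem. Sections~\ref{secmatrix} and~\ref{sechdm} apply it to the matrix and to the embedding. Section~\ref{examples} contains the examples, and Section~\ref{concl} the remaining questions. The main theorem is proved in Appendices~\ref{appA} and~\ref{appB}.

\section{Preliminaries}\label{prelim}

Let $\M\subset\R^n$ be a smooth, closed, connected submanifold of dimension $d\ge2$, and let $q=e^{2\phi}$ be a smooth positive probability density on $\M$. We identify vectors with covectors. Wedge products of orthonormal vectors have norm one, and $\mathcal P_x$ is the orthogonal projection of $\bigwedge\R^n$ onto $\bigwedge T_x\M$. We fix an order $0\le k\le d$ and put
\[
p=\min(k,d-1).
\]

\subsection{Hodge Diffusion Maps}

We follow the April 2025 version of \cite{AD25}. Let $x_1,\dots,x_N\in\M$, let $\tau_i$ be a $d$-plane that estimates $T_{x_i}\M$, and let $\mathcal P_i$ be the projection onto $\bigwedge\tau_i$. For $b=(b(i))_i\in\bigoplus_i\bigwedge^k\tau_i$ put
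\[
(\mathbf{ED}_kb)(i)=\frac1{\overline d_t(x_i)}\sum_{j}e^{-\frac{\|x_j-x_i\|^2}{2t^2}}\,\mathcal P_i\big[(x_j-x_i)\wedge(b(j)-b(i))\big],
\]
where $\overline d_t(x_i)=\sum_je^{-\|x_j-x_i\|^2/2t^2}$. In orthonormal frames this is the matrix of \cite[Section 4.2]{AD25}. The Hodge-Laplacian matrix is
\[
\mathbf H_{k,t}=t^{-4}\big((k+1)\,\mathbf{ED}_k^T\mathbf{ED}_k+k\,\mathbf{ED}_{k-1}\mathbf{ED}_{k-1}^T\big).
\]
Let $\lambda_1\ge\lambda_2\ge\cdots$ be its eigenvalues, with orthonormal eigenvectors $b_1,b_2,\dots$. The normalized Hodge diffusion map, with truncation level $m$ and time $\mathbf{tm}$, is
\begin{equation}\label{eta}
\eta(x_i)=\Big[\big(\lambda_l\lambda_{l'}/\lambda_1^2\big)^{\mathbf{tm}/2}\,\langle b_l(i),b_{l'}(i)\rangle\Big]_{1\le l,l'\le m}.
\end{equation}

Replacing sums by integrals gives $d_t(x)=\int e^{-\|y-x\|^2/2t^2}q(y)\,dVol(y)$ and the bounded operators
\begin{align}
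D_kW(x)&=\frac1{t^2d_t(x)}\int_\M e^{-\frac{\|y-x\|^2}{2t^2}}\,\mathcal P_x\big[(y-x)\wedge(W(y)-W(x))\big]q(y)\,dVol(y),\label{D}\\
\HH&=(k+1)D_k^*D_k+kD_{k-1}D_{k-1}^*.\notag
\end{align}
The adjoints are taken in $L^2(q\,dVol)$. Note that $D_{-1}=0$ and $D_d=0$.

\subsection{Geodesics and curvature}

Let $S\M$ be the unit tangent bundle and $\Phi^s$ the geodesic flow. For $z=(x,\xi)\in S\M$, let $\gamma_z$ be the geodesic with initial vector $z$. We call $z$ \emph{free} if it is a limit of vectors whose geodesics are not closed. For example, every vector is free if $\M$ has only countably many closed geodesics.

Put $\E_z=\bigwedge^p(\xi^\perp)\subset\bigwedge^pT_x\M$, and let $\varpi$ be the orthogonal projection onto $\E_z$. The bundle $\E$ is parallel along geodesics. It has rank one if $k\in\{0,d-1,d\}$, hence in every order on a surface.

An endomorphism $B$ of $T_x\M$ extends to a derivation $\widehat B$ of $\bigwedge T_x\M$, which is zero on scalars. Let $\II$ be the second fundamental form, and define $B_v$ by
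\[
\langle B_vw,w'\rangle=\langle\II(v,w),\II(v,w')\rangle .
\]
We write the Hodge Laplacian as $\Delta=\dd^*\dd+\dd\dd^*=\nabla^*\nabla+\mathcal W$. The Weitzenb\"ock endomorphism $\mathcal W$ is $0$ on functions and $\Ric$ on $1$-forms.

\section{The top of the spectrum}\label{top}

\subsection{Schr\"odinger operators along geodesics}

Given $z=(x,\xi)$, choose an orthonormal basis $e_1=\xi,e_2,\dots,e_d$ of $T_x\M$. Let $\phi_j$ and $\phi_{ij}$ be the components of $\nabla\phi$ and of the Hessian $\nabla^2\phi$. With $\alpha=2\sqrt e-1\approx2.297$, define symmetric endomorphisms of $\E_z$ by
\begin{align}
V^{\rm geo}&=\frac5{12}|\II(\xi,\xi)|^2+\frac12\sum_{j\ge2}|\II(\xi,e_j)|^2+\varpi\Big(\sum_{j\ge2}\widehat{B_{e_j}}-\mathcal W\Big)\varpi,\label{Vgeo}\\
V^{\rm den}&=2\phi_{11}-(4e-2)\phi_1^2-\sum_{j\ge2}\big((\alpha-2)\phi_{jj}+(\alpha^2-3)\phi_j^2\big)+2\alpha\,\varpi\widehat{\nabla^2\phi}\,\varpi .\label{Vden}
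\end{align}
Put $V=V^{\rm geo}+V^{\rm den}$. On $L^2$ sections of $\E$ along $\gamma_z:\R\to\M$, consider the self-adjoint operator
\[
L_z\psi=-2\psi''+V(\Phi^sz)\psi,
\]
where primes are covariant derivatives in $s$. We set
\[
\Sigma=\bigcup_{z\in S\M}\spec L_z,\qquad E_*=\inf\Sigma .
\]
A vector $z$, or its geodesic, is \emph{optimal} if $E_*\in\spec L_z$.

\begin{definition}
A probability measure $\mu$ on $\M$ is a \emph{geodesic state of energy $E$} if there are a finite measure $\nu$ on $S\M$ and finitely many solutions $\psi_{z,j}$ of the differential equation $L_z\psi=E\psi$, measurable in $z$, with the following two properties. First, $E\in\spec L_z$ for $\nu$-almost every $z$. Second, for all $f\in C(\M)$ and all $s\in\R$,
\begin{equation}\label{state}
\int_\M f\,d\mu=\int_{S\M}f(\gamma_z(s))\sum_j|\psi_{z,j}(s)|^2\,d\nu(z).
\end{equation}
\end{definition}

The solutions need not be square integrable. Averaging \eqref{state} in $s$ exhibits $\mu$ as a superposition of the densities $|\psi|^2ds$ along geodesics.

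\subsection{The limit of the kernel operator}

A \emph{quasimode of energy $E$} is a family of $k$-forms $W_t$, defined along a sequence $t\to0$, such that, in $L^2(q\,dVol)$,
\[
\|W_t\|\to1,\qquad\Big\|\HH W_t-\frac{p+1}e\big(t^{-2}-E\big)W_t\Big\|\to0 .
\]

\begin{thm}\label{main}
For every $\M$, $q$ and $k$ as above, the following hold.
\begin{enumerate}
\item[(a)] There is a constant $C$ such that $\HH\le\frac{p+1}e(t^{-2}+C)$ for small $t$.
\item[(b)] If $W_t$ is a quasimode of energy $E$, then every weak limit point of the measures $|W_t|^2q\,dVol$ is a geodesic state of energy $E$. In particular, $E\in\Sigma$.
\item[(c)] Let $z$ be free and $E\in\spec L_z$. For every $m$, and along every sequence $t\to0$, there are $m$ asymptotically orthonormal quasimodes of energy $E$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{appB}. Section~\ref{sphere} shows that freeness cannot be omitted in (c).

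\section{Eigenvalues of the Hodge-Laplacian matrix}\label{secmatrix}

We now let $N\to\infty$ and $t=t_N\to0$ under the following sampling assumption.

\medskip\noindent\textbf{(S)} There is a measurable partition $U_1,\dots,U_N$ of $\M$ with $\int_{U_i}q\,dVol=1/N$ and
\[
\varepsilon:=\max_i\sup_{x\in U_i}\|x-x_i\|=o(t^3),\qquad \varepsilon':=\max_i\|\mathcal P_i-\mathcal P_{x_i}\|=o(t^2).
\]

For independent samples of density $q$, \cite[Theorem 2]{GGHS20} provides almost surely, for all large $N$, a partition with $\varepsilon\le C(\log N)^{3/4}N^{-1/d}$. The condition on $\varepsilon$ therefore holds if $t^3N^{1/d}/\log N\to\infty$. The condition on $\varepsilon'$ is a requirement on the tangent estimator, and is trivial for exact tangent spaces.

Extend $D_k$ and $\HH$ to $\bigwedge\R^n$-valued functions by composing with $\mathcal P_x$. Identify a block vector $b$ isometrically with the function equal to $\sqrt N\,b(i)$ on $U_i$.

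\begin{lem}\label{compare}
Under \textup{(S)}, there is a self-adjoint operator $\mathbf B$ on the orthogonal complement of the block vectors such that $\|\mathbf B\|=O(1)$ and $\|\mathbf H_{k,t}\oplus\mathbf B-\HH\|\to0$.
\end{lem}

\begin{proof}
Define $\widetilde D$ by \eqref{D} with the following changes for $x\in U_i$ and $y\in U_j$. Replace $y-x$ by $x_j-x_i$, the projections $\mathcal P_x,\mathcal P_y$ by $\mathcal P_i,\mathcal P_j$, and $d_t(x)$ by $\overline d_t(x_i)/N$.

The first replacement changes the Gaussian, and also its product with $(y-x)/t$, by at most $C(\varepsilon/t)e^{-\|y-x\|^2/4t^2}$. Since $d_t\ge ct^d$, it follows that $\overline d_t(x_i)/N=d_t(x)(1+O(\varepsilon/t))$. The kernels in $t\widetilde D$ and $tD$ thus differ by at most $C(\varepsilon/t+\varepsilon')t^{-d}e^{-\|y-x\|^2/4t^2}$. Schur's test gives $\|D\|=O(t^{-1})$ and $\|\widetilde D-D\|=o(t)$. Hence the operator $\widetilde\HH$ formed from $\widetilde D$ satisfies $\|\widetilde\HH-\HH\|\to0$.

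On functions that are constant on each cell, $\widetilde D$ equals $t^{-2}\mathbf{ED}\oplus0$. On functions of mean zero on each cell, only the term containing $W(x)$ survives. It is multiplication by a matrix that is constant on each cell, of norm at most $\|\dd\log d_t\|_\infty+o(t)$. This is $O(1)$ by \eqref{rho} below. So $\widetilde\HH$ has the stated block form.
\end{proof}

Define the recentred eigenvalues $E_1\le E_2\le\cdots$ by $\lambda_l=\frac{p+1}e(t^{-2}-E_l)$. We shall also use the following condition, which holds whenever non-closed geodesics are dense in $S\M$.

\medskip\noindent\textbf{(F)} $E_*=\inf\{\min\spec L_z: z\text{ free}\}$.

\begin{thm}\label{matrix}
Assume \textup{(S)}. The numbers $E_l$ are bounded below, and every finite limit point of a sequence $E_{l_N}$ belongs to $\Sigma$. If $z$ is free and $E\in\spec L_z$, then the number of $E_l$ in any fixed neighborhood of $E$ tends to infinity.

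In particular, if non-closed geodesics are dense, the set of these limit points is exactly $\Sigma$. Under \textup{(F)}, for every fixed $l$,
\begin{equation}\label{twoterm}
\lambda_l=\frac{p+1}e\Big(\frac1{t^2}-E_*\Big)+o(1).
\end{equation}
\end{thm}

\begin{proof}
The lower bound follows from Lemma~\ref{compare} and Theorem~\ref{main}(a). If $E_{l_N}\to E$, the lemma shows that the tangential part of $b_{l_N}$ is a quasimode of energy $E$. Then $E\in\Sigma$ by Theorem~\ref{main}(b).

Conversely, the $m$ quasimodes of Theorem~\ref{main}(c) are also quasimodes of $\mathbf H_{k,t}\oplus\mathbf B$. Its spectral projection onto an interval of fixed length centred at $\frac{p+1}e(t^{-2}-E)$ therefore has rank at least $m$ for large $N$. The bounded block $\mathbf B$ does not contribute to this projection.

Under (F), these statements give $\liminf E_1\ge E_*$ and $\limsup E_l\le E_*$.
\end{proof}

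\begin{rem}
The truncation error bound in \cite[Section 5.2]{AD25} is proportional to $(\lambda_{m+1}/\lambda_1)^{\mathbf{tm}}$. By \eqref{twoterm}, $\lambda_{m+1}/\lambda_1=1-o(t^2)$. This factor therefore tends to $1$ whenever $\mathbf{tm}=O(t^{-2})$.
\end{rem}

\section{The limit of Hodge Diffusion Maps}\label{sechdm}

Fix $m$ and $\mathbf{tm}$. To allow for oscillation and concentration, we record the embedding \eqref{eta} as the matrix-valued measure
\[
\boldsymbol\mu_N=\sum_{i=1}^N\eta(x_i)\,\delta_{x_i}.
\]
It is positive semidefinite and its total trace is at most $m$, so it has weak limit points.

\begin{thm}\label{hdm}
Assume \textup{(S)} and \textup{(F)}.
\begin{enumerate}
\item[(a)] Let $\boldsymbol\mu$ be a weak limit point of $\boldsymbol\mu_N$. For every unit vector $c\in\R^m$, the measure $c^T\boldsymbol\mu\,c$ is a geodesic state of energy $E_*$.
\item[(b)] Suppose that $k\in\{0,d-1,d\}$, and that the only optimal geodesic is a closed geodesic $\gamma$ of length $\ell$. Let $\psi_0$ be the positive $\ell$-periodic solution of $-2\psi''+V(\dot\gamma(s))\psi=E_*\psi$ with $\int_0^\ell\psi_0^2=1$. Then for all $f\in C(\M)$,
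\[
\sum_{i=1}^Nf(x_i)\,\eta(x_i)\longrightarrow\Big(\int_0^\ell f(\gamma(s))\,\psi_0(s)^2\,ds\Big)I_m .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) By \eqref{twoterm} and Lemma~\ref{compare}, the tangential part $W$ of $\sum_lc_lb_l$ is a quasimode of energy $E_*$. The weights in \eqref{eta} tend to $1$ and the cells shrink, so $c^T\boldsymbol\mu_Nc-|W|^2q\,dVol\to0$ weakly. Apply Theorem~\ref{main}(b).

(b) Represent $\mu=c^T\boldsymbol\mu\,c$ as in \eqref{state}. The measure $\nu$ is carried by the tangent vectors to $\gamma$. Both orientations give the same Hill equation, because $V(x,-\xi)=V(x,\xi)$. At the bottom of the spectrum this equation has the positive periodic solution $\psi_0$, and a second solution $\psi_0(s)\int_0^s\psi_0^{-2}$ of linear growth.

Take $f=1$ in \eqref{state} and integrate against $(1+s^2)^{-1}ds$. This gives $\int|\psi_{z,j}|^2(1+s^2)^{-1}ds<\infty$ for almost every $z$, so each $\psi_{z,j}$ is a multiple of $\psi_0$. Averaging \eqref{state} over $s\in[0,\ell]$ now shows that $\mu$ is a multiple of $\psi_0^2\,ds$ on $\gamma$. The multiple is $1$, since $\mu$ is a probability measure. This holds for all unit $c$, so polarization determines $\boldsymbol\mu$.
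\end{proof}

Since $\|\eta(x_i)\|_F\le\tr\eta(x_i)$, in case (b) the sum of $\|\eta(x_i)\|_F$ over the points outside any neighborhood of $\gamma$ tends to zero. On its natural scale $1/N$, the embedding sends all but a vanishing fraction of the data towards the zero matrix.

\section{Examples}\label{examples}

Let $\M\subset\R^3$ be a surface with constant density, and let $k\in\{1,2\}$. Write $\kappa=\II(e_1,e_1)$, $\tau=\II(e_1,e_2)$ and $\kappa_\perp=\II(e_2,e_2)$. Here $\mathcal W$ is the Gauss curvature $\kappa\kappa_\perp-\tau^2$, so \eqref{Vgeo} becomes
\begin{equation}\label{Vsurf}
V=\frac5{12}\kappa^2-\kappa\kappa_\perp+\kappa_\perp^2+\frac32\tau^2 .
\end{equation}
Since $(\frac5{12}-\frac18)(1-\frac18)>\frac14$, we have
\begin{equation}\label{Vlow}
V\ge\tfrac18(\kappa^2+2\tau^2+\kappa_\perp^2)=\tfrac18|\II|^2 .
\end{equation}

\subsection{The round sphere}\label{sphere}

On the unit sphere $V=5/12$ and $\Sigma=[5/12,\infty)$, but no vector is free. The eigenvalues of $\Delta$ on coexact $1$-forms are $j(j+1)$, $j\ge1$. By Lemmas~\ref{compare} and~\ref{reduction} and the estimate \eqref{vanish}, $E_1$ differs by $o(1)$ from $\frac5{12}+\min_j2\big(\frac{t^2j(j+1)-1}{2t}\big)^2$. Thus, under (S),
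\[
\lambda_1=\frac2e\Big(\frac1{t^2}-\frac5{12}-2\operatorname{dist}\big(t^{-1},\Z+\tfrac12\big)^2\Big)+o(1).
\]
The second term oscillates, as it does in \cite{DV21}. So \eqref{twoterm} can fail without (F).

\subsection{Surfaces of every genus}

\begin{thm}\label{genus}
For every $g\ge0$ there is a smooth closed surface $\M_g\subset\R^3$ of genus $g$, containing the unit circle $\gamma(s)=(\cos s,\sin s,0)$, with the following property. For constant density, $k\in\{1,2\}$, samples satisfying \textup{(S)}, and all fixed $l$, $m$ and $f\in C(\M_g)$,
\[
\lambda_l=\frac2e\Big(\frac1{t^2}-\frac16\Big)+o(1),\qquad
\sum_{i=1}^Nf(x_i)\,\eta(x_i)\longrightarrow\Big(\frac1{2\pi}\int_0^{2\pi}f(\gamma(s))\,ds\Big)I_m .
\]
One can take for $\M_0$ the spheroid $y_1^2+y_2^2+y_3^2/2=1$.
\end{thm}

\begin{proof}
\emph{The spheroid.} The principal curvatures are $a=(1-y_3^2/4)^{-1/2}\in[1,\sqrt2]$ along parallels and $a'=a^3/2\in[a/2,a]$ along meridians. Let $\xi$ make the angle $\omega$ with the parallel, and put $h=(a-a')\sin^2\omega\ge0$. Then $\kappa=a-h$, $\kappa_\perp=a'+h$ and $\tau^2=(a-a')h-h^2$. By \eqref{Vsurf},
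\[
V=\frac{a^2}6+\Big(a'-\frac a2\Big)^2+\Big(\frac{3a'}2-\frac a3\Big)h+\frac{11}{12}h^2 .
\]
Hence $V\ge1/6$, with equality exactly on the vectors tangent to the equator $\gamma$.

\emph{The holes.} We drill $g$ thin vertical holes near the axis and round their edges, keeping $V>1/6$ on the new parts. Choose $g$ vertical lines within distance $5g\epsilon$ of the axis and at mutual distances at least $5\epsilon$. Let $r$ be the distance to their union, and put
\[
f_0=(y_1^2+y_2^2+y_3^2/2-1)/\sqrt2,\qquad f_1=\epsilon-r,\qquad f_2=f_0+\Upsilon(f_1-f_0).
\]
Here $\Upsilon$ is smooth and convex, with $\Upsilon(u)=\max(u,0)$ for $|u|\ge\epsilon/4$. The set $\M_g=\{f_2=0\}$ consists of part of the spheroid, parts of $g$ cylinders of radius $\epsilon$, and rims on which $|f_1-f_0|<\epsilon/4$.

On a rim, $\epsilon\le r\le3\epsilon/2$ and the distance to a pole is $O(\epsilon)$. So $\nabla f_0=(0,0,\pm1)+O(\epsilon)$, while $\nabla f_1$ is a horizontal unit vector. Let $v$ be a horizontal unit vector orthogonal to $\nabla f_1$, and let $\vartheta=\Upsilon'(f_1-f_0)\in[0,1]$. Then $\nabla f_2=(1-\vartheta)\nabla f_0+\vartheta\nabla f_1$ has norm between $1/2$ and $1+O(\epsilon)$. For small $\epsilon$, $\M_g$ is therefore a smooth surface of genus $g$. Moreover,
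\[
\nabla^2f_2=(1-\vartheta)\nabla^2f_0-\frac\vartheta r\,v\otimes v+\Upsilon''\,\big(\nabla(f_1-f_0)\big)^{\otimes2}.
\]
If $\vartheta\le\sqrt\epsilon$, a unit tangent vector $w\perp v$ is almost horizontal, and $\nabla^2f_2(w,w)\ge\sqrt2-o(1)$. If $\vartheta>\sqrt\epsilon$, a unit vector $w$ orthogonal to $\nabla f_0$ and $\nabla f_1$ is tangent and equals $\pm v+O(\epsilon)$, so $\nabla^2f_2(w,w)\le C-c\epsilon^{-1/2}$. Thus $|\II|^2\ge2-o(1)$ on the rims, and the same holds on the cylinders. By \eqref{Vlow}, $V>1/6$ on these parts once $\epsilon$ is small.

\emph{The geodesics.} We now have $E_*=1/6$, and $\gamma$ is optimal with constant $\psi_0$. By Clairaut's relation, an orbit that passes close to the tangent vectors of $\gamma$ stays in a thin equatorial band. Unless it is one of the two equatorial orbits, its Clairaut constant has modulus less than $1$, and it remains at a positive distance from them. Hence $\inf_sV(\Phi^sz)>1/6$ on every other orbit, and $\gamma$ is the only optimal geodesic.

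Finally, consider a geodesic that crosses $\gamma$ at a small angle. Its advance in longitude between successive crossings is continuous in the angle. It tends to $\sqrt2\,\pi$ as the angle tends to zero, by the Jacobi equation, because the Gauss curvature on $\gamma$ is $1/2$. For a closed geodesic the advance is a rational multiple of $\pi$. If this held for all small angles, the advance would be constant, and could not tend to $\sqrt2\,\pi$. So the tangent vectors of $\gamma$ are free, and (F) holds. Theorems~\ref{matrix} and~\ref{hdm}(b) now apply.
\end{proof}

\subsection{Dependence on the sampling density}

For a fixed smooth form $W$, the limit $\dd W$ of $D_kW$ does not depend on $q$. The embedding behaves very differently, because $V$ contains the Hessian of $\log q$.

\begin{prop}\label{unstable}
Suppose that non-closed geodesics are dense in $S\M$. Let $U\subset\M$ be open and nonempty, and let $\delta>0$. There is a smooth positive density $\widetilde q$ with $\|\widetilde q-q\|_{C^1}<\delta$ such that, for samples satisfying \textup{(S)} for $\widetilde q$, every weak limit point $\boldsymbol\mu$ satisfies
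\[
\tr\boldsymbol\mu(\M\setminus U)\le\delta\,\tr\boldsymbol\mu(\M).
\]
\end{prop}

\begin{proof}
Take Fermi coordinates $(s,y_2,\dots,y_d)$ along a short geodesic arc in $U$, and cutoffs $\zeta_1,\zeta_2$ equal to $1$ near $0$. For large $a$ put
\[
\widetilde\phi=\phi\pm\tfrac a2\,y_2^2\,\zeta_1(s)\zeta_2(a^2y)+c_a,\qquad \widetilde q=e^{2\widetilde\phi},
\]
with the sign $+$ if $p=0$ and $-$ otherwise. The constant $c_a$ normalizes the mass. Then $\|\widetilde\phi-\phi\|_{C^1}=O(1/a)$, and the potential is unchanged outside a fixed compact set $K\subset U$.

On the part of the arc where $\zeta_1=1$, the gradient is unchanged and the Hessian changes by $\pm a\,e_2\otimes e_2$. Take a test section $\psi(s)\,e_2\wedge\dots\wedge e_{p+1}$ supported there. By \eqref{Vden}, its Rayleigh quotient decreases by $(\alpha-2)a$ if $p=0$, and by $(\alpha+2)a$ otherwise. So the new minimal energy $\widetilde E_*$ tends to $-\infty$ as $a\to\infty$.

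Let $\mu$ be a geodesic state of energy $\widetilde E_*$, and put $u_z=\sum_j|\psi_{z,j}|^2$. Where $\gamma_z(s)\notin K$, the equation gives $u_z''\ge(|\widetilde E_*|-\|V\|_\infty)u_z$, with $V$ the original potential. Fix a smooth $f\ge0$ equal to $0$ on $K$ and to $1$ outside $U$. Fix also $0\le\zeta\in C_c^\infty(\R)$ with integral $1$. Multiply the inequality by $\zeta(s)f(\gamma_z(s))$, integrate by parts twice in $s$, and integrate in $\nu$. By \eqref{state},
\[
(|\widetilde E_*|-\|V\|_\infty)\int f\,d\mu\le C\|f\|_{C^2},
\]
with $C$ independent of $a$. So $\mu(\M\setminus U)\le\delta$ for large $a$, and Theorem~\ref{hdm}(a) gives the claim.
\end{proof}

\section{Conclusions and future directions}\label{concl}

For dense samples, Hodge diffusion maps solve a variational problem over geodesics. They select the geodesics on which an explicit Schr\"odinger operator has least energy. This is information about curvature, sampling density and the geodesic flow, and by Theorem~\ref{genus} it does not determine the cohomology. Passing to the smallest eigenvalues is not an immediate remedy. On the round sphere with constant density, $\HH$ is compact, so it has infinitely many eigenvalues near zero.

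Three questions remain. First, we have not tried to optimize (S). The experiments of \cite{AD25} take $t$ at the nearest-neighbor scale, outside this regime, and our theorems make no prediction about them. Second, when several geodesics are optimal, Theorem~\ref{hdm} does not say how the mass is divided among them. Third, when (F) fails, the reduction in Lemma~\ref{reduction} remains valid, but we have evaluated it only for the round sphere.

\appendix

\section{Semiclassical operators on differential forms}\label{appA}

In the appendices, forms are complexified and norms are those of $L^2(dVol)$. Error terms for operators refer to the operator norm. We write
\[
\Lambda=t^2\Delta,\qquad P=\frac{\Lambda-1}{2t},\qquad G=e^{-\Lambda/2}.
\]
Let $\Pi$ be the orthogonal projection onto coexact $p$-forms, and let $\nabla_X$ be the covariant derivative along the geodesic spray of $T\M$.

Let $\Psi$ be the class of semiclassical smoothing operators with parameter $t$. Their kernels are $O(t^\infty)$ in $C^\infty$ away from the diagonal. In a chart they have the form $t^{-d}a_t(x,(y-x)/t)\,dy$, where $a_t\sim\sum_{j\ge0}t^ja_j(x,w)$ in the space of matrix functions that are smooth in $x$ and Schwartz in $w$. The principal symbol is $\sigma(A)(x,\xi)=\int a_0(x,w)e^{i\xi\cdot w}dw$.

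We use the following standard facts. See \cite[Chapters 4, 5 and 14]{Zw12}, together with \cite{JS07} for parallel transport of symbols and \cite{GMMP97} for matrix-valued measures.
\begin{itemize}
\item[\textbf{A1.}] $\Psi$ is a $*$-algebra of uniformly bounded operators, stable under composition with $t\dd$, $t\dd^*$ and smooth endomorphisms. The map $\sigma$ respects products and adjoints, with $\sigma(t\dd)=i\xi\wedge$. Every Schwartz symbol occurs, and $\sigma(A)=0$ implies $t^{-1}A\in\Psi$. For a fixed smooth form, $Au=\sigma(A)(x,0)u+O(t)$ in $C^\infty$.
\item[\textbf{A2.}] If $A\in\Psi$ and $f\in C^\infty(\M)$, then $t^{-1}[A,f]\in\Psi$, with symbol $-i\nabla f\cdot\partial_\xi\sigma(A)$.
\item[\textbf{A3.}] If $F$ is Schwartz on $[0,\infty)$, then $F(\Lambda)\in\Psi$, with symbol $F(|\xi|^2)$. If $F$ is Schwartz or a polynomial and $A\in\Psi$, then $t^{-1}[F(\Lambda),A]\in\Psi$, with symbol $-2iF'(|\xi|^2)\nabla_X\sigma(A)$. In particular, $\sigma(i[P,A])=\nabla_X\sigma(A)$.
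\item[\textbf{A4.}] A bounded family $u_t$ of forms, or of pairs of forms, has a subsequence along which $\langle Au_t,u_t\rangle\to\int\tr(\sigma(A)\,d\mathfrak M)$ for all $A\in\Psi$. Here $\mathfrak M$ is a finite positive semidefinite matrix-valued measure on $T\M$.
\end{itemize}

Let $\chi\in C_c^\infty(0,\infty)$ be real and equal to $1$ near $1$. Then $\chi(\Lambda)\Pi=t^2\dd^*\dd\,\Lambda^{-1}\chi(\Lambda)$ belongs to $\Psi$, and its symbol on $S\M$ is $\varpi$. We also have
\begin{equation}\label{vanish}
\|Au\|\le Ct(\|u\|+\|Pu\|)
\end{equation}
if $A=1-\chi(\Lambda)$, or if $A\in\Psi$ and $\sigma(A)$ vanishes on $S\M$. Indeed, in both cases division by $|\xi|^2-1$ gives $A=A'(\Lambda-1)+O(t)$ with $A'$ bounded.

\section{Proof of Theorem~\ref{main}}\label{appB}

\subsection{Expansion of the kernel exterior derivative}

Define
\[
SW(x)=(2\pi t^2)^{-d/2}\int_\M e^{-\frac{\|y-x\|^2}{2t^2}}\,\mathcal P_xW(y)\,dVol(y),\qquad\rho=Sq=(2\pi t^2)^{-d/2}d_t .
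\]
Without $\mathcal P_x$, the integral defines a form on $\R^n$ whose pullback to $\M$ is $SW$. Since $\dd$ commutes with pullback, differentiating the Gaussian gives the exact identity
\begin{equation}\label{exact}
DW=\rho^{-1}\big(\dd S(qW)-\dd\rho\wedge W\big).
\end{equation}

\begin{lem}\label{kernel}
We have $S=G+t^2R$ with $R\in\Psi$. Let $r=\sigma(R)$, and let $r_0(x)$ be the value of $r(x,0)$ on scalars. Then $r$ is real and symmetric, and on $S\M$
\[
2\sqrt e\,\varpi r\varpi-2r_0=-V^{\rm geo}.
\]
\end{lem}

\begin{proof}
In a small chart, the squared ambient distance is a quadratic form in the coordinate difference, with smooth and uniformly positive definite coefficients. Hence $S\in\Psi$.

Write $y=\exp_xv$, and identify the fibres at $x$ and $y$ by parallel transport. A parallel field $w$ along a geodesic $\gamma$ has ambient derivative $\II(\dot\gamma,w)$. Taylor's formula then gives
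\[
\|y-x\|^2=|v|^2-\tfrac1{12}|\II(v,v)|^2+O(|v|^5),\qquad \mathcal P_x|_{\bigwedge T_y\M}=1-\tfrac12\widehat{B_v}+O(|v|^3).
\]
Put $v=tw$. With respect to $dVol(y)$, the kernels of $S$ and $G$ are $(2\pi t^2)^{-d/2}e^{-|w|^2/2}$ times, respectively,
\[
1+t^2\Big(\frac{|\II(w,w)|^2}{24}-\frac{\widehat{B_w}}2\Big)\qquad\text{and}\qquad 1+t^2\Big(\frac{\Ric(w,w)}{12}+\frac{\Scal}{12}-\frac{\mathcal W}2\Big),
\]
modulo $t^3\Psi$. The second expression is the heat kernel expansion at time $t^2/2$ \cite[Chapter 2]{BGV92}. Let $\mathfrak p(w)$ be the first bracket minus the second. If $w$ is a standard Gaussian vector, then
\[
r(x,\xi)=\mathbb E\big[e^{i\xi\cdot w}\mathfrak p(w)\big]=e^{-|\xi|^2/2}\,\mathbb E\,\mathfrak p(w+i\xi).
\]
This is real because $\mathfrak p$ is even.

Let $|\xi|=1$ and $H=\tr\II$. Replacing $w$ by $w+i\xi$ in the polynomial $|\II(w,w)|^2$ changes its mean by
\[
|\II(\xi,\xi)|^2-2\langle H,\II(\xi,\xi)\rangle-4\tr B_\xi .
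\]
The mean of $\Ric(w,w)$ changes by $-\Ric(\xi,\xi)$, which equals $\tr B_\xi-\langle H,\II(\xi,\xi)\rangle$ by the Gauss equation. Also $\mathbb EB_{w+i\xi}=\sum_{j\ge2}B_{e_j}$. Therefore
\[
2\sqrt e\,r-2r_0=\tfrac1{12}|\II(\xi,\xi)|^2-\tfrac12\tr B_\xi-\sum_{j\ge2}\widehat{B_{e_j}}+\mathcal W .
\]
Since $\tr B_\xi=\sum_{j\ge1}|\II(\xi,e_j)|^2$, comparison with \eqref{Vgeo} finishes the proof.
\end{proof}

Apply the lemma to $q=e^{2\phi}$. We obtain, in $C^\infty(\M)$,
\begin{equation}\label{rho}
\rho=q\big(1+t^2c+O(t^3)\big),\qquad c=r_0+\tr\nabla^2\phi+2|\nabla\phi|^2 .
\end{equation}
Multiplication by $e^\phi$ is unitary from $L^2(q\,dVol)$ to $L^2(dVol)$. Put $T=te^\phi De^{-\phi}$. By \eqref{exact},
\[
T=\frac q\rho\,e^{-\phi}\,t\dd S\,e^{\phi}-t\,\dd\log\rho\wedge{}.
\]
For $A\in\Psi$, Taylor's formula and A2 give $e^{-\phi}Ae^\phi=A+[A,\phi]+\frac12[[A,\phi],\phi]+O(t^3)$. Consequently $T=T_0+tT_1+t^2T_2+O(t^3)$, where
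\[
T_0=t\dd G,\qquad T_1=\frac1t[T_0,\phi]-2\,\dd\phi\wedge{},\qquad T_2=\frac1{2t^2}[[T_0,\phi],\phi]+t\dd R-cT_0 .
\]
Write $\beta=e^{-1/2}$ and $\nabla^\perp\phi=\nabla\phi-\phi_1\xi$. We have $\sigma(T_0)=ie^{-|\xi|^2/2}\xi\wedge$, so A2 gives, on $S\M$,
\begin{equation}\label{symbols}
\begin{aligned}
\sigma(T_0)&=i\beta\,\xi\wedge{},\qquad \sigma(T_1)=b\wedge{},\qquad b=(\beta-2)\nabla^\perp\phi-2\phi_1\xi,\\
\sigma(T_2)&=i\beta\big(\phi_1\nabla\phi+\tfrac12|\nabla^\perp\phi|^2\xi-c\,\xi\big)\wedge{}+i\xi\wedge r .
\end{aligned}
\end{equation}

The next lemma shows that, on coexact forms, the first-order term of $T^*T$ is in fact of second order.

\begin{lem}\label{cancel}
There is a self-adjoint $J\in\Psi$ such that $e\,\Pi(T_0^*T_1+T_1^*T_0)\Pi=t\,\Pi J\Pi$. On $S\M$,
\[
\sigma(J)=\alpha\Big(\sum_{j\ge2}\phi_{jj}-2\widehat{\nabla^2\phi}\Big).
\]
\end{lem}

\begin{proof}
The Lie derivative along $\nabla\phi$ is $\nabla_{\nabla\phi}+\widehat{\nabla^2\phi}$. Its sum with its adjoint is $Z=2\widehat{\nabla^2\phi}-\tr\nabla^2\phi$. For coclosed forms $u,v$, Cartan's formula gives
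\[
\langle Zu,v\rangle=\langle\dd u,\dd\phi\wedge v\rangle+\langle\dd\phi\wedge u,\dd v\rangle=\langle(\Delta\phi+\phi\Delta-2\dd^*\phi\,\dd)u,v\rangle,
\]
where on the right $\phi$ is a multiplication operator. Put $K=t^2\dd^*\phi\,\dd$. Between two factors $\Pi$, we may therefore replace $2K$ by $\Lambda\phi+\phi\Lambda-t^2Z$. We also have $t^2\dd^*\dd\,\Pi=\Lambda\Pi$ and $\dd\phi\wedge{}=[\dd,\phi]$. Hence, between two factors $\Pi$,
\begin{align*}
t(T_0^*T_1+T_1^*T_0)&=G^2\Lambda\phi+\phi\Lambda G^2-2GKG-2(G\Lambda\phi+\phi\Lambda G-GK-KG)\\
&=\big[(G-1)\Lambda,[G,\phi]\big]+t^2(GZG-GZ-ZG).
\end{align*}
Let $J$ be $e/t^2$ times the last line. By A2, $t^{-1}[G,\phi]$ has symbol $ie^{-|\xi|^2/2}\langle\xi,\nabla\phi\rangle$. The derivative of $(e^{-\lambda/2}-1)\lambda$ at $\lambda=1$ is $\beta/2-1$. So A3 shows that $J\in\Psi$, with symbol $e(\beta^2-2\beta)(\phi_{11}+Z)=-\alpha(\phi_{11}+Z)$ on $S\M$.
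\end{proof}

\subsection{Reduction to a model operator}

Put $\theta=k/(k+1)$ if $k<d$, and $\theta=0$ if $k=d$. On $p$-forms define
\[
\mathcal L=t^{-2}\big(1-e\,T^*T-e\,\theta\,TT^*\big).
\]
If $k<d$, then $e^\phi\HH e^{-\phi}=\frac{p+1}e(t^{-2}-\mathcal L)$. If $k=d$, the two sides are $(p+1)t^{-2}TT^*$ and $(p+1)t^{-2}T^*T$, which have the same nonzero spectrum.

\begin{lem}\label{reduction}
There is a self-adjoint $\mathbf V=\Pi\mathbf V\Pi\in\Psi$ whose symbol on $S\M$ is $V\varpi$, with the following property. Let $\mathcal A=2P^2+\mathbf V$ on the range of $\Pi$. If $C$ is large, then $\mathcal L+C>0$ for small $t$, and
\[
(\mathcal L+C)^{-1}=(\mathcal A+C)^{-1}\Pi+O(t).
\]
\end{lem}

\begin{proof}
Let $F(\lambda)=\lambda e^{1-\lambda}\le1$ and $\Pi^\perp=1-\Pi$. Then $t^2\mathcal L=1-M_0-tM_1-t^2M_2+O(t^3)$, where
\[
M_j=e\sum_{a+a'=j}\big(T_a^*T_{a'}+\theta\,T_aT_{a'}^*\big),\qquad M_0=F(\Lambda)(\Pi+\theta\Pi^\perp).
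\]
Since $T_0^*\Pi=0$, Lemma~\ref{cancel} gives $\Pi M_1\Pi=t\,\Pi J\Pi$.

\emph{The Schur complement.} Write $\mathcal L+C$ in blocks with respect to $\Pi$ and $\Pi^\perp$. Because $\theta<1$, the $\Pi^\perp$ block is positive, with inverse $t^2\big((1-\theta F(\Lambda))^{-1}+O(t)\big)$. The off-diagonal block is $-t^{-1}\Pi^\perp M_1\Pi+O(1)$. The Schur complement on the range of $\Pi$ is therefore
\[
\mathcal S=t^{-2}(1-F(\Lambda))+C+Q+O(t),
\]
where
\[
Q=-\Pi\big(J+M_2+M_1\Pi^\perp(1-\theta F(\Lambda))^{-1}M_1\big)\Pi .
\]
The operator $Q$ is uniformly bounded, so $\mathcal S\ge1$ for large $C$ and small $t$. Hence $\mathcal L+C>0$, and block inversion gives $(\mathcal L+C)^{-1}=\mathcal S^{-1}\Pi+O(t)$.

\emph{The kinetic term.} Define $\mathbf V\in\Psi$ by replacing $\Pi$ and $\Pi^\perp$ in $Q$ with $\chi(\Lambda)\Pi$ and $\chi(\Lambda)\Pi^\perp$. Take $C>2\|Q\|+2\|\mathbf V\|+1$, and put
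\[
\mathcal N=\big(t^{-2}(1-F(\Lambda))+C\big)^{-1/2},\qquad\mathcal N_0=(2P^2+C)^{-1/2}.
\]
For $|tu|$ small, $t^{-2}(1-F(1+2tu))=2u^2+O(t|u|^3)$. Where $|tP|$ is bounded below, both $\mathcal N$ and $\mathcal N_0$ are $O(t)$. The spectral theorem thus gives $\mathcal N-\mathcal N_0=O(t)$. Moreover, $(1-\chi(\Lambda))\mathcal N_0=O(t)$ by \eqref{vanish}, and $[\chi(\Lambda),M_1]=O(t)$ by A3. Hence $\mathcal N_0(Q-\mathbf V)\mathcal N_0=O(t)$, and
\begin{align*}
\mathcal S^{-1}&=\mathcal N(1+\mathcal NQ\mathcal N)^{-1}\mathcal N+O(t)\\
&=\mathcal N_0(1+\mathcal N_0\mathbf V\mathcal N_0)^{-1}\mathcal N_0+O(t)=(\mathcal A+C)^{-1}+O(t).
\end{align*}

\emph{The symbol.} Let $u\in\E_z$, and let $\iota_b$ denote contraction with $b$. By \eqref{symbols},
\[
\sigma(M_1)u=-i\sqrt e\,(1-\theta)\,\xi\wedge\iota_bu,
\]
which is orthogonal to $\E_z$. The last term in $Q$ therefore contributes $e(1-\theta)|\iota_bu|^2$ to $-\langle\sigma(\mathbf V)u,u\rangle$. The terms of $M_2$ that are quadratic in $T_1$ contribute $e|b\wedge u|^2+e\theta|\iota_bu|^2$. The sum is $e|b|^2|u|^2$, independently of $\theta$, and
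\[
e|b|^2=4e\,\phi_1^2+\alpha^2|\nabla^\perp\phi|^2 .
\]
Of the remaining terms of $M_2$, only $e(T_0^*T_2+T_2^*T_0)$ survives on $\E_z$. By \eqref{symbols}, \eqref{rho} and Lemma~\ref{kernel}, it contributes
\[
2\phi_1^2+|\nabla^\perp\phi|^2-2c+2\sqrt e\,\varpi r\varpi=-V^{\rm geo}-2\phi_1^2-3|\nabla^\perp\phi|^2-2\tr\nabla^2\phi .
\]
Adding the last two displays to $\varpi\sigma(J)\varpi$ gives $-V^{\rm geo}-V^{\rm den}$.
\end{proof}

\subsection{Quasimodes of the model operator}

The operator $iP$ plays the role of differentiation along geodesics. The next two lemmas make this precise, one in each direction.

\begin{lem}\label{measure}
Suppose that $w=\Pi w$, $\|w\|\to1$, $(\mathcal A-E)w\to0$, and $|w|^2dVol\to\mu$ weakly. Then $\mu$ is a geodesic state of energy $E$.
\end{lem}

\begin{proof}
The forms $P^2w$ and $Pw$ are bounded. The pair $\mathbf w=(w,iPw)$ satisfies
\[
iP\mathbf w=\begin{pmatrix}0&1\\ \frac12(\mathbf V-E)&0\end{pmatrix}\mathbf w+o(1).
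\]
Let $\Omega$ be the same matrix with $V$ in place of $\mathbf V$. Pass to a subsequence along which $\mathbf w$ has a measure $\mathfrak M$ as in A4. By \eqref{vanish}, $\mathbf w=\chi(\Lambda)\Pi\mathbf w+O(t)$ for every choice of $\chi$. Therefore $\mathfrak M$ is carried by $S\M$ and takes values in the endomorphisms of $\E\oplus\E$. For the same reason, $\mu$ is the projection to $\M$ of the trace of its upper left block.

For a $2\times2$ matrix $A$ with entries in $\Psi$,
\[
\langle i[P,A]\mathbf w,\mathbf w\rangle+\langle A\mathbf w,iP\mathbf w\rangle+\langle A\,iP\mathbf w,\mathbf w\rangle=0 .
\]
In the limit, A3 gives, for every smooth endomorphism $a$ of $\E\oplus\E$,
\begin{equation}\label{transport}
\int\tr\big((\nabla_Xa+\Omega^*a+a\Omega)\,d\mathfrak M\big)=0 .
\end{equation}
Let $\mathcal T_s(z)$ send $(\psi(0),\psi'(0))$ to $(\psi(s),\psi'(s))$ for solutions of $L_z\psi=E\psi$. Put $a_s(z)=\mathcal T_s(z)^*a(\Phi^sz)\mathcal T_s(z)$. Since $a_{s+s'}=(a_s)_{s'}$, we have $\partial_sa_s=\nabla_Xa_s+\Omega^*a_s+a_s\Omega$. By \eqref{transport}, $\int\tr(a_s\,d\mathfrak M)$ does not depend on $s$.

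Let $\nu=\tr\mathfrak M$. Taking a measurable square root, write $d\mathfrak M=\sum_jv_j(z)v_j(z)^*\,d\nu$. Let $\psi_{z,j}$ be the solution with Cauchy data $v_j(z)$. The choice $a=\operatorname{diag}(f,0)$ gives \eqref{state} for smooth $f$, and hence for continuous $f$. The choice $a=1$ gives
\[
\int_\R\frac{|\psi_{z,j}|^2+|\psi_{z,j}'|^2}{1+s^2}\,ds<\infty\qquad\text{for $\nu$-almost every }z .
\]

We finish with Shnol's argument. For almost every $z$, some $\psi=\psi_{z,j}$ is nonzero. The numbers $I_h=\int_{-h}^h(|\psi|^2+|\psi'|^2)$, $h=1,2,\dots$, grow at most quadratically, so $\liminf I_{h+1}/I_h=1$. Let $\zeta_h$ be cutoffs, bounded in $C^2$, equal to $1$ on $[-h,h]$ and supported in $[-h-1,h+1]$. Then
\[
\|(L_z-E)\zeta_h\psi\|^2\le C(I_{h+1}-I_h),\qquad\|\zeta_h\psi\|_{H^1}^2\ge I_h .
\]
If $E\notin\spec L_z$, the resolvent would be bounded from $L^2$ to $H^1$, a contradiction.
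\end{proof}

\begin{lem}\label{beam}
Suppose that $s\mapsto\Phi^sz$ is injective on a compact interval. There are linear maps $\mathcal I=\mathcal I_{z,t}$, from smooth sections $\psi$ of $\bigwedge^pT\M$ along $\gamma_z$ supported in its interior to smooth $p$-forms, such that $\|\mathcal I\psi\|\to\|\psi\|$ and
\begin{equation}\label{intertwine}
P\mathcal I\psi=\mathcal I(-i\psi')+o(1),\qquad A\mathcal I\psi=\mathcal I\big(\sigma(A)(\Phi^sz)\psi\big)+o(1)\quad(A\in\Psi).
\end{equation}
Forms built in this way from sections with disjoint supports in $S\M$ are asymptotically orthogonal.
\end{lem}

\begin{proof}
We use first-order Gaussian beams \cite{Ra82}. Take Fermi coordinates $(s,y)$ on a thin immersed tube around the arc. The inverse metric is Euclidean up to $O(|y|^2)$, and its $ss$ component is $1+\langle\mathcal K(s)y,y\rangle+O(|y|^3)$, where $\mathcal K$ is the Jacobi operator.

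Solve $Y''+\mathcal KY=0$ with $Y(0)=1$ and $Y'(0)=i$. The constant Wronskians $Y^TY'-Y'^TY=0$ and $Y^*Y'-Y'^*Y=2i$ show that $Y$ is invertible, that $\Gamma=Y'Y^{-1}$ is symmetric, and that $\operatorname{Im}\Gamma=(YY^*)^{-1}$. Extend $\psi$ by parallel transport in the normal directions. With a cutoff $\zeta$ equal to $1$ near $0$, put
\[
\mathcal I\psi=(\pi t)^{-\frac{d-1}4}\zeta(y)\,e^{i\Theta/t}a,\qquad\Theta=s+\tfrac12\,y^T\Gamma(s)y,\qquad a=(\det Y)^{-1/2}\psi .
\]
We sum over the sheets where the tube overlaps itself.

By linearity, it suffices to prove \eqref{intertwine} when $\psi$ is supported on a short embedded arc. In that case Gaussian integration gives $\|\mathcal I\psi\|\to\|\psi\|$, and each extra factor $|y|$ contributes $O(\sqrt t)$ to the norm. We have
\[
e^{-i\Theta/t}P(e^{i\Theta/t}a)=\frac{\nabla\Theta\cdot\nabla\Theta-1}{2t}\,a-i\Big(\nabla_{\nabla\Theta}a+\frac12(\operatorname{div}\nabla\Theta)a\Big)+\frac t2\Delta a .
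\]
Since $\Gamma'+\Gamma^2+\mathcal K=0$, the numerator is $O(|y|^3)$. On $y=0$ we have $\operatorname{div}\nabla\Theta=\tr\Gamma=(\log\det Y)'$, so the bracket equals $(\det Y)^{-1/2}\psi'+O(|y|)$. This proves the first formula in \eqref{intertwine}.

For the second, write $A\mathcal I\psi(x)=\int a_0(x,w)\,\mathcal I\psi(x+tw)\,dw+O(t)$ in the Fermi chart. The derivatives of $e^{-is/t}\mathcal I\psi$ have norm $O(t^{-1/2})$. Hence $\|\mathcal I\psi(\cdot+tw)-e^{iw_1}\mathcal I\psi\|\le C\sqrt t\,|w|$, and $A\mathcal I\psi=\sigma(A)(x,ds)\,\mathcal I\psi+O(\sqrt t)$. Setting $y=0$ in the symbol costs another $O(\sqrt t)$.

For orthogonality, apply the second formula to a self-adjoint $A$ whose symbol is $1$ on one support and $0$ on the other. Finally, split a general $\psi$ into pieces with short supports. Two pieces either lie on a common embedded arc or have disjoint supports in $S\M$. This gives $\|\mathcal I\psi\|\to\|\psi\|$ in general.
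\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (a) is the inequality $\mathcal L+C>0$ of Lemma~\ref{reduction}.

For (b) and (c), it suffices to consider quasimodes of $\mathcal L$, that is, $p$-forms $u$ with $\|u\|\to1$ and $(\mathcal L-E)u\to0$. If $k<d$, these are exactly the forms $e^\phi W_t$. If $k=d$, the bounded operators $\sqrt e\,T$ and $\sqrt e\,T^*$ intertwine $T^*T$ and $TT^*$. On quasimodes, $eT^*T$ and $eTT^*$ act as $1+O(t^2)$. The two maps therefore exchange the quasimodes of the two operators and asymptotically preserve inner products. They also preserve the limit measures, because $[T,f]=O(t)$ for smooth $f$.

(b) Given a quasimode $u$ of $\mathcal L$, put $w=(E+C)(\mathcal A+C)^{-1}\Pi u$. Lemma~\ref{reduction} gives $w-u\to0$. Hence $(\mathcal A-E)w=(E+C)(\Pi u-w)\to0$, and Lemma~\ref{measure} applies.

(c) Fix $\epsilon>0$. By Weyl's criterion there is a smooth, compactly supported section $\psi$ of $\E$ along $\gamma_z$ with $\|\psi\|=1$ and $\|(L_z-E)\psi\|<\epsilon$. By continuity, such a section exists, with support in the same compact interval, for every vector near $z$. Since $z$ is free, one of these vectors is not periodic. A thin flow box around its orbit contains $m$ disjoint injective orbit segments over that interval, starting at vectors $z_1,\dots,z_m$ near $z$. Let $\psi_1,\dots,\psi_m$ be the corresponding sections.

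By \eqref{intertwine} with $A=\chi(\Lambda)\Pi$, the forms $v_j=\Pi\mathcal I\psi_j$ differ from $\mathcal I\psi_j$ by $o(1)$. So they are asymptotically orthonormal. Again by \eqref{intertwine},
\[
(\mathcal A-E)v_j=\Pi\mathcal I\big((L_{z_j}-E)\psi_j\big)+r_1+Pr_2,\qquad\|r_1\|+\|r_2\|\to0 .
\]
The operators $(\mathcal A+C)^{-1}$ and $(\mathcal A+C)^{-1}P$ are uniformly bounded. Hence $v_j-(E+C)(\mathcal A+C)^{-1}v_j=O(\epsilon)+o(1)$. Put $u_j=(E+C)(\mathcal L+C)^{-1}v_j$. By Lemma~\ref{reduction},
\[
u_j-v_j=O(\epsilon)+o(1),\qquad(\mathcal L-E)u_j=(E+C)(v_j-u_j)=O(\epsilon)+o(1).
\]
The constants in $O(\epsilon)$ do not depend on $\epsilon$. Letting $\epsilon$ tend to zero sufficiently slowly as $t\to0$ gives the required quasimodes.
\end{proof}

\end{document}
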